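\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{pf}{\par\noindent\underline{Proof:}\ }{\ q.e.d.\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\tbH}{\widetilde{\mathbf{H}}}
\newcommand{\tbM}{\widetilde{\mathbf{M}}}
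\newcommand{\hbx}{\hat{\mathbf{x}}}
\newcommand{\obx}{\bar{\mathbf{x}}}
\newcommand{\obv}{\bar{\mathbf{v}}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\tol}{\textsf{tol}}

\title{A short proof of global convergence\\ for the interior-point method PPD-IPM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we give a short proof of Neuenhofen's theorem that the limit of the iterates of the method PPD-IPM is a stationary point of its penalty-barrier function.

The usual proofs of such results rest on an angular condition, on an estimate of the decrease per step, or on the extraction of subsequences. None of these is needed here. An exact line-search makes the new gradient orthogonal to the search direction. The direction is therefore bounded by the change of the gradient, which tends to zero.

We also obtain: a formula for the limiting gradient under arbitrary Hessian approximations; second order local convergence; extensions to back-tracking and to iterates without a limit; two counterexamples which show that the hypotheses are needed.
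\end{abstract}

\section{Introduction}
The method PPD-IPM of Neuenhofen \cite{PPD} addresses the non-linear program
\begin{align*}
\min_{\bx\in\R^n} f(\bx)\qquad\text{s.t.}\qquad c(\bx)=\bO\,,\quad \|\bx\|_\infty\le 1\,,
\end{align*}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are bounded and have Lipschitz-continuous second derivatives. We write $\cL(\bx,\blambda):=f(\bx)-\blambda\T c(\bx)$, and $\|\cdot\|$ is the Euclidean or spectral norm.

\paragraph{Penalty-barrier function}
Fix $\rho,\omega,\tau>0$ and a symmetric positive definite matrix $\bS$. On the open cube $\Omega:=(-1,1)^n$ the method minimizes $\phi:=F+\Gamma$, where
\begin{align*}
F(\bx):=f(\bx)+\frac{\rho}{2}\,\bx\T\bS\bx+\frac{1}{2\omega}\,\|c(\bx)\|^2\,,\qquad
\Gamma(\bx):=-\tau\sum_{i=1}^n\log(1-x_i^2)\,.
\end{align*}
The barrier $\Gamma$ is smooth, convex and non-negative, and it tends to infinity at $\partial\Omega$. Outside $\Omega$ we set $\phi:=+\infty$.

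\paragraph{The theorem and the idea of the proof}
The main result of \cite{PPD}, its Theorem~3.5, states that for every initial guess the limit $\bx_\infty$ of the iterates satisfies $\nabla\phi(\bx_\infty)=\bO$. Our proof is built on the inequality
\begin{align*}
\rho\,\lambda_{\min}(\bS)\,\|\bv_k\|\le\|\nabla\phi(\bx_{k+1})-\nabla\phi(\bx_k)\|
\end{align*}
for the search direction $\bv_k$. It gives $\bv_k\to\bO$, and the optimality condition of the subproblem then turns into that of $\phi$.

Two hypotheses are implicit in \cite{PPD}. First, $\bx_\infty$ is introduced as the limit of the iterates, so this limit is taken to exist. Second, the Hessian approximations are bounded: the proof of \cite[Lemma~3.3]{PPD} bounds the curvature of all subproblems by a single constant. We prove the theorem under these two hypotheses and no others. We also show what remains true when either one is removed, and that neither holds automatically.

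\subsection{Literature review}
PPD-IPM replaces $F$ by a convex quadratic and keeps $\Gamma$. It is thus a proximal Newton-type method, a class that goes back to Fukushima and Mine \cite{FukushimaMine}. We know three kinds of convergence proof for such methods.

\bigskip
\emph{Angle arguments} show that $\bv_k$ does not become orthogonal to the gradient, deduce a minimum decrease of $\phi$ per step, and use that $\phi$ is bounded below. The model is Zoutendijk's theorem \cite[Theorem~3.2]{NumOpt}. The proof in \cite{PPD} is of this kind. It takes four lemmas, a geometric construction with two balls, and an argument by contradiction.

\bigskip
\emph{Decrease arguments} avoid angles. From a Lipschitz constant of $\nabla F$ they derive a step length that is always acceptable, hence a decrease of order $\|\bv_k\|^2$, and they compare this with the total decrease available. See \cite{LeeSunSaunders,LeeWright}.

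\bigskip
\emph{Compactness arguments}, in the tradition of Zangwill \cite{Zangwill}, avoid Lipschitz constants too. They pass to convergent subsequences and compare values of $\phi$ along a limiting search line. General results on accumulation points are given in \cite{Patriksson,TsengYun,YangPesavento}. Section~\ref{sec:nolimit} contains the shortest version of this argument that we know.

\bigskip
All three kinds draw their conclusion from the convergence of the values $\phi(\bx_k)$, and for this reason they also apply to accumulation points. The theorem of \cite{PPD} concerns a limit, where the gradients converge as well. Using this fact removes the comparison of function values, together with its constants and subsequences.

The ingredients of our proof are known. Inequality \eqref{eqn:descent} below is the standard descent property of proximal directions, cf.\ \cite{TsengYun,LeeSunSaunders}. Inserting the next gradient by orthogonality is the closest earlier idea. For steepest descent it gives $\|\nabla\phi(\bx_k)\|\le\|\nabla\phi(\bx_{k+1})-\nabla\phi(\bx_k)\|$, see \cite[Section~8.4]{Ciarlet}, and a variant of it opens the proof of Zoutendijk's theorem. Our contribution is the observation that these two facts already prove the theorem for PPD-IPM.

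\subsection{Structure}
Section~2 recalls the method. Section~3.1 contains the whole proof of the main theorem, and Section~3.2 treats the local rate. The rest is supplementary: Section~4 gives two extensions and Section~5 the two counterexamples. No result from the literature is used in any proof.

\section{The method PPD-IPM}
At an iterate $\bx_k\in\Omega$ let $\bg_k:=\nabla\phi(\bx_k)$ and $\bH_k:=\nabla^2_{\bx\bx}\cL(\bx_k,\blambda_k)$ with $\blambda_k:=-c(\bx_k)/\omega$. The method picks an approximation $\tbH_k=\bH_k+\bE_k$ for which
\begin{align*}
\tbM_k:=\tbH_k+\frac1\omega\,\nabla c(\bx_k)\,\nabla c(\bx_k)\T
\end{align*}
is symmetric positive semi-definite. We call such a choice \emph{admissible}. It yields
\begin{align}
\bB_k:=\tbM_k+\rho\,\bS=\nabla^2F(\bx_k)+\bE_k\succeq\mu\,\bI\,,\qquad \mu:=\rho\,\lambda_{\min}(\bS)>0\,.\label{eqn:B}
\end{align}
Up to an additive constant, the objective of the subproblem in \cite[(5), (9)]{PPD} is
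\begin{align*}
q_k(\bx):=\nabla F(\bx_k)\T(\bx-\bx_k)+\frac12\,(\bx-\bx_k)\T\bB_k\,(\bx-\bx_k)+\Gamma(\bx)\,.
\end{align*}

\begin{algorithm}[ht]
\caption{PPD-IPM, after \cite[Algorithm 1]{PPD}}\label{algo}
\begin{algorithmic}[1]
\State Given $\bx_0\in\Omega$, set $k:=0$.
\While{$\|\bg_k\|>\tol$}
\State Pick an admissible $\tbH_k$.
\State $\hbx_k:=\operatorname{argmin}_{\bx\in\Omega}q_k(\bx)$,\quad $\bv_k:=\hbx_k-\bx_k$
\State Pick $\alpha_k\in\operatorname{argmin}_{\alpha\ge0}\phi(\bx_k+\alpha\bv_k)$.
\State $\bx_{k+1}:=\bx_k+\alpha_k\bv_k$,\quad $k:=k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

Owing to the barrier, both minima in Algorithm~\ref{algo} are attained at points of $\Omega$. For the analysis we set $\tol=0$. If the loop stops, then the last iterate is stationary. We may therefore assume $\bg_k\ne\bO$ for all $k$.

\section{Proof of convergence}

\subsection{Global convergence}
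Each iteration solves two minimization problems. We first write down their first-order conditions.

\begin{lem}[Optimality conditions]\label{lem:opt}
For every $k$,
\begin{align}
-\bg_k&=\bB_k\bv_k+\nabla\Gamma(\bx_k+\bv_k)-\nabla\Gamma(\bx_k)\,,\label{eqn:sub}\\
-\bg_k\T\bv_k&\ge\mu\,\|\bv_k\|^2\,,\label{eqn:descent}\\
\bg_{k+1}\T\bv_k&=0\,.\label{eqn:orth}
\end{align}
\end{lem}
\begin{pf}
Equation \eqref{eqn:sub} says $\nabla q_k(\hbx_k)=\bO$, and it shows $\bv_k\neq\bO$. Multiply it by $\bv_k\T$. The barrier term is non-negative since $\Gamma$ is convex, so \eqref{eqn:B} gives \eqref{eqn:descent}. Thus $\bv_k$ is a descent direction and $\alpha_k>0$. Hence the derivative of $\alpha\mapsto\phi(\bx_k+\alpha\bv_k)$ vanishes at $\alpha_k$, which is \eqref{eqn:orth}.
\end{pf}

\begin{thm}[Stationary limit]\label{thm:main}
Let $\bx_0\in\Omega$ and let the iterates of Algorithm~\ref{algo} converge to $\bx_\infty$. If the errors $\bE_k$ are bounded, then
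\begin{align*}
\nabla\phi(\bx_\infty)=\bO\,.
\end{align*}
More generally, all admissible choices give $\bv_k\to\bO$ and $\bE_k\bv_k\to-\nabla\phi(\bx_\infty)$.
\end{thm}
\begin{pf}
Since $\phi(\bx_k)\le\phi(\bx_0)$, the barrier keeps $\bx_\infty$ in $\Omega$. So $\bg_k\to\nabla\phi(\bx_\infty)$. Adding \eqref{eqn:descent} and \eqref{eqn:orth} gives $\mu\,\|\bv_k\|^2\le(\bg_{k+1}-\bg_k)\T\bv_k$, and therefore
\begin{align*}
\mu\,\|\bv_k\|\le\|\bg_{k+1}-\bg_k\|\to0\,.
\end{align*}
Now let $k\to\infty$ in \eqref{eqn:sub}, where $\bB_k=\nabla^2F(\bx_k)+\bE_k$. As $\nabla^2F$ and $\nabla\Gamma$ are continuous at $\bx_\infty$, we get $\bE_k\bv_k\to-\nabla\phi(\bx_\infty)$. For bounded $\bE_k$ this limit is $\bO$.
\end{pf}

This proves \cite[Theorem~3.5]{PPD}. The last assertion also determines how accurate $\tbH_k$ has to be: the limit is stationary if and only if $(\tbH_k-\bH_k)\,\bv_k\to\bO$. For example, it is enough that $\bE_k$ is bounded along some subsequence.

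\subsection{Locally second order convergence}
The local result of \cite[Section~3.2]{PPD} follows without any analysis of the step-sizes $\alpha_k$.

\begin{prop}[Second order]
If $\bx_k\to\bx_\infty$ and $\tbH_k=\bH_k$ for all large $k$, then $\|\bg_{k+1}\|=\cO(\|\bg_k\|^2)$.
\end{prop}
\begin{pf}
By Theorem~\ref{thm:main}, $\bx_\infty$ is stationary and $\hbx_k\to\bx_\infty$. By \eqref{eqn:B} and convexity of $\Gamma$ we have $\nabla^2\phi(\bx_\infty)\succeq\mu\,\bI$. So near $\bx_\infty$ both $\phi(\bx)-\phi(\bx_\infty)$ and $\|\nabla\phi(\bx)\|^2$ lie between positive multiples of $\|\bx-\bx_\infty\|^2$. Thus $\phi(\bx_{k+1})\le\phi(\hbx_k)$ implies $\|\bg_{k+1}\|=\cO(\|\nabla\phi(\hbx_k)\|)$. Since $\nabla^2F$ is Lipschitz-continuous on $\Omega$, equation \eqref{eqn:sub} gives
\begin{align*}
\nabla\phi(\hbx_k)=\nabla F(\bx_k+\bv_k)-\nabla F(\bx_k)-\nabla^2F(\bx_k)\,\bv_k=\cO(\|\bv_k\|^2)\,.
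\end{align*}
Finally, $\|\bv_k\|\le\|\bg_k\|/\mu$ by \eqref{eqn:descent}.
\end{pf}

\section{Extensions}

\subsection{Iterates without a limit}\label{sec:nolimit}
If no limit is given, the classical compactness argument takes the place of \eqref{eqn:orth}. We include it for completeness and claim no novelty for it.

\begin{prop}[Accumulation points]\label{prop:acc}
Let $\bx_0\in\Omega$ and let the errors $\bE_k$ be bounded. Then every accumulation point of the iterates is stationary, and $\bg_k\to\bO$. In particular, Algorithm~\ref{algo} terminates for every $\tol>0$.
\end{prop}
\begin{pf}
The pairs $(\bx_k,\bv_k)$ are bounded because $\bx_k,\hbx_k\in\Omega$. It therefore suffices to show $\nabla\phi(\obx)=\bO$ whenever $(\bx_k,\bv_k)\to(\obx,\obv)$ along a subsequence. The values $\phi(\bx_k)$ decrease, so $\obx\in\Omega$ and none of them is smaller than $\phi(\obx)$. For each small $t>0$ we get, along the subsequence,
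\begin{align*}
\phi(\obx)\le\phi(\bx_{k+1})\le\phi(\bx_k+t\bv_k)\to\phi(\obx+t\obv)\,.
\end{align*}
Hence $\nabla\phi(\obx)\T\obv\ge0$. In the limit, \eqref{eqn:descent} now gives $\obv=\bO$, and then \eqref{eqn:sub} gives $\nabla\phi(\obx)=\bO$.
\end{pf}

\subsection{Line-search}
The practical line-search of \cite[Section~4.1]{PPD} uses Armijo's rule with parameters $\beta,\gamma\in(0,1)$. Like plain back-tracking, it decreases $\phi$, and either it returns $\alpha_k\ge1$, or it has rejected the trial step $t_k:=\alpha_k/\beta\in(0,1]$:
\begin{align}
\phi(\bx_k+t_k\bv_k)>\phi(\bx_k)+\gamma\,t_k\,\bg_k\T\bv_k\,.\label{eqn:reject}
\end{align}

\begin{prop}[Back-tracking]
Theorem~\ref{thm:main} holds for every line-search with these properties.
\end{prop}
\begin{pf}
Only $\bv_k\to\bO$ needs a new argument. If $\alpha_k\ge1$, then $\|\bv_k\|\le\|\bx_{k+1}-\bx_k\|$. Otherwise we apply the mean value theorem to \eqref{eqn:reject}, as is customary. It gives $\by_k\in\Omega$ with $\|\by_k-\bx_k\|\le\|\bx_{k+1}-\bx_k\|/\beta$ and $\nabla\phi(\by_k)\T\bv_k>\gamma\,\bg_k\T\bv_k$. Subtracting $\bg_k\T\bv_k$ and using \eqref{eqn:descent}, we find
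\begin{align*}
(1-\gamma)\,\mu\,\|\bv_k\|\le\|\nabla\phi(\by_k)-\bg_k\|\,.
\end{align*}
In both cases the bound tends to zero.
\end{pf}

\section{Counterexamples}
Both examples use $n=2$, $c\equiv0$, $\bS=\bI$ and $\rho=\tau=1/100$. A matrix $\tbH_k$ is then admissible exactly when it is symmetric positive semi-definite.

\paragraph{Unbounded errors and a non-stationary limit}
Let $f\equiv0$. Then $\nabla^2\phi\succeq\rho\,\bI$, the only stationary point is $\bO$, and $\tbH_k=\bE_k$. Moreover, $\nabla q_k(\bx)=\nabla\phi(\bx)+\bE_k(\bx-\bx_k)$. Fix $\bx_0\in\Omega\setminus\{\bO\}$ and put $\delta_k:=2^{-k-2}\,\|\bx_0\|$.

Given $\bx_k\ne\bO$, choose a unit vector $\bu$ with $0<-\bg_k\T\bu\le\rho\,\delta_k$. On the ray in direction $\bu$, the minimizer of $\phi$ is $\bx_k+s\bu$ with $0<s\le\delta_k$. Let $\bw:=s\bu/2$ and $\br:=-\nabla\phi(\bx_k+\bw)$, so that $\br\T\bw>0$. The choice $\bE_k:=\br\br\T/(\br\T\bw)$ is admissible and gives $\nabla q_k(\bx_k+\bw)=\bO$. Hence $\bv_k=\bw$ and $\|\bx_{k+1}-\bx_k\|=s\le\delta_k$.

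The steps have total length at most $\|\bx_0\|/2$. So the iterates converge to a point other than $\bO$.

\paragraph{Vanishing errors and no limit}
We construct a run with smooth $f$ and $\bE_k\to\bO$ that has four accumulation points. Letting iterates circle a polygon is a device of Powell \cite{Powell}, see also \cite{Mascarenhas}. For steepest descent with exact line-search, Bolte and Pauwels \cite{BoltePauwels} give a convex example without a limit.

\emph{The function.} Let $\ba_k:=\frac12\big(\cos\frac{k\pi}2,\sin\frac{k\pi}2\big)$ run through the vertices of a square, and let $\psi(\bx):=\frac12\min_j\|\bx-\ba_j\|^2$. Take a smooth $\chi:\R^2\to[0,1]$ that equals $1$ within distance $1/10$ of the set of vertices and vanishes beyond distance $1/5$. Define
\begin{align*}
f:=\chi\cdot\Big(\psi-\frac\rho2\,\|\cdot\|^2-\Gamma\Big)+1-\chi\,.
\end{align*}
This function is smooth, and constant outside a compact subset of $\Omega$. Since $\psi\le1$ and $\Gamma\ge0$ on $\Omega$, we have $\phi\ge\psi$. Near the vertices, $\phi=\psi$ and $\nabla^2f\succeq\frac12\,\bI$.

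\emph{The points.} Write $\be_k:=\ba_k-\bx_k$, and let $\ell_k$ be the line through $\bx_k$ and $\bx_{k+1}$. We choose the points so that
\begin{itemize}
\item[(i)] $\be_k\neq\bO$ makes a non-zero acute angle with the side $\ba_{k+1}-\ba_k$;
\item[(ii)] $\be_{k+1}$ is orthogonal to $\ell_k$, and $\|\be_{k+1}\|\le\frac12\operatorname{dist}(\ba_k,\ell_k)$.
\end{itemize}
Start close to $\ba_0$ with (i). Given $\bx_k$, the line through $\bx_k$ and $\ba_{k+1}$ misses $\ba_k$ by (i). Turn it slightly about $\bx_k$ to obtain $\ell_k$, and let $\bx_{k+1}$ be the projection of $\ba_{k+1}$ onto $\ell_k$. For a small turn (ii) holds, and $\ell_k$ is nearly but not exactly parallel to $\ba_{k+1}-\ba_k$. So $\be_{k+1}$ is nearly but not exactly parallel to the next side, and one of the two senses of turning gives (i) for $k+1$.

By (ii), $\|\be_{k+1}\|\le\|\be_k\|/2$. Hence the unit vector $\bu_k$ pointing from $\bx_k$ to $\bx_{k+1}$ differs by $o(1)$ from the unit vector along $\ba_{k+1}-\ba_k$. By (i) and (ii) the same holds for $\be_k/\|\be_k\|$. Thus $\bw_k:=\|\be_k\|\,\bu_k=\be_k+o(\|\be_k\|)$.

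\emph{The matrices.} We have $\bg_k=-\be_k$ and $\nabla^2\phi(\bx_k)=\bI$. Therefore
\begin{align*}
\br_k&:=\bg_k+\nabla^2F(\bx_k)\,\bw_k+\nabla\Gamma(\bx_k+\bw_k)-\nabla\Gamma(\bx_k)\\
&\phantom{:}=-\be_k+\bw_k+\cO(\|\bw_k\|^2)=o(\|\bw_k\|)\,.
\end{align*}
Let $\bE_k$ be a multiple of a reflection with $\bE_k\bw_k=-\br_k$. It is symmetric and $\|\bE_k\|=\|\br_k\|/\|\bw_k\|\to0$. For large $k$ this choice is admissible and gives $\nabla q_k(\bx_k+\bw_k)=\bO$, so $\bv_k=\bw_k$. For large $k$ the line $\ell_k$ also stays away from $\ba_{k+2}$ and $\ba_{k+3}$. By (ii), $\bx_{k+1}$ is then the unique minimizer on $\ell_k$ of $\psi$, and hence of $\phi$. A tail of $\{\bx_k\}$ is thus a run of Algorithm~\ref{algo} that accumulates at all four vertices.

\section{Final remarks}
The limit of PPD-IPM is stationary because of the two first-order conditions that hold in each iteration. Values of $\phi$ enter the proof only to keep the limit inside $\Omega$. The same computation identifies the limiting gradient for every admissible choice of Hessian approximations.

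The second counterexample shows that the existence of the limit has to remain a hypothesis of the theorem. Without it, global convergence holds in the sense of Proposition~\ref{prop:acc}. The watchdog variant in \cite[Section~4.2]{PPD} is not part of that theorem, and we have not treated it.

\end{document}
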